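# Oblivious Relaying and Noisy Lossy Source Coding with Stop Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information bottleneck channel, a relay that does not know the codebook describes its observation to a decoder that does. The relay cannot tell when it has said enough, and the known variable-length scheme includes a safety margin of order $\sqrt{n\ln n}$ bits. We ask how many bits are needed if the decoder may interrupt the relay. For a finite channel with positive transition probabilities, a nondegenerate information bottleneck optimum and a fixed error probability in $(0,1)$, we find the first two terms of the minimum expected description length and the order of the third. The second term is nonpositive, and the third is positive and of order $n^{1/6}$. For the binary symmetric channel with uniform input, the second term vanishes. We prove the same expansion for noisy lossy source coding under regularity conditions. The proofs use a tree code, a barrier argument, and a stability theorem that compares an arbitrary relay with a noisy lossy source code.

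**Index Terms.** Finite blocklength, oblivious relay channel, information bottleneck, stop feedback, lossy source coding, tree codes.

## I. Introduction

The *information bottleneck channel*, or *oblivious relay channel* [2], has three terminals. An encoder looks up the codeword $X^n$ of a message $M$ in a random codebook with i.i.d. $P_X$ symbols. A relay sees the output $Y^n$ of a memoryless channel and, without knowing the codebook, sends a description $W$ over a noiseless link. A decoder that knows the codebook estimates $M$ from $W$. At message rate $\mathsf C$, the least asymptotic description rate is the information bottleneck [2], [3]
$$\mathrm{IB}(\mathsf C):=\min_{P_{U|Y}:\,I(X;U)\ge \mathsf C}I(Y;U),\qquad X\to Y\to U. \tag{1}$$

Liu, Heidari Advary and Li [1] introduced two second-order quantities, evaluated at the optimizer of (1) with $\lambda=\mathrm{IB}'(\mathsf C)$:
$$\mathrm{VIB}(\mathsf C):=\mathrm{Var}[\iota_{Y;U}-\lambda\iota_{X;U}],\qquad \mathrm{CVIB}(\mathsf C):=\mathbb E\big[\mathrm{Var}[\lambda\iota_{X;U}\,|\,Y,U]\big]. \tag{2}$$
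Under regularity conditions, they showed that a prefix-free description attains error probability $\epsilon$ with expected length
$$(1-\epsilon)\Big(n\,\mathrm{IB}(\mathsf C)+\sqrt{n\ln n\;\mathrm{CVIB}(\mathsf C)}\Big)+O(\sqrt n). \tag{3}$$

The second term of (3) is a safety margin. The number of bits that the decoder needs depends on the channel noise, which the relay cannot see. The decoder, however, can recognize when one codeword stands out. In this paper, we let it send a single signal that ends the relay's transmission. The relay receives nothing else, so it remains oblivious.

Suppose that $P_{X,Y}$ is positive on finite alphabets, that the optimum in (1) is nondegenerate (Assumption 2), and that $\epsilon\in(0,1)$ is fixed. We show that the minimum expected number of bits sent by the relay is
$$(1-\epsilon)\,n\,\mathrm{IB}(\mathsf C)-\sqrt{\frac{n\,(\mathrm{VIB}(\mathsf C)-\mathrm{CVIB}(\mathsf C))}{2\pi}}\;e^{-Q^{-1}(\epsilon)^2/2}+\Theta(n^{1/6}). \tag{4}$$
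The last term lies between two positive multiples of $n^{1/6}$. The lower bound covers all relays and decoders, even with shared randomness.

Comparing (3) and (4), we see that the safety margin is gone and a third variance, $\mathrm{VIB}-\mathrm{CVIB}$, takes over the second-order term. For the binary symmetric channel with uniform input, this variance is zero at every rate $0<\mathsf C<I(X;Y)$, and the length is $(1-\epsilon)n\,\mathrm{IB}(\mathsf C)+\Theta(n^{1/6})$. In contrast, stop feedback in ordinary channel coding leaves only a logarithmic gap [11].

The exponent has the following heuristic explanation. Given $Y^n$, the relay can predict the decoder's need only to within about $\sqrt n$ bits, so every prefix in a window of that width must be a good description. Keeping all these prefixes within $\Delta$ bits of optimal confines a random walk of $\sqrt n$ steps to a strip of width $\Delta$. This costs about $\sqrt n/\Delta^2$ bits, and the two losses balance at $\Delta=n^{1/6}$.

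As in [1], we pass through noisy lossy source coding, for which we prove the analogue of (4) under Assumption 1 (Theorem 3). The reduction in [1] turns a source code into a relay. Our converse needs the opposite direction, which Theorem 4 provides with a loss of $O(\log n)$ bits.

## II. Related Works

### A. Information Bottleneck Channel and Oblivious Relaying

The closest work is [1], from which we take the model and the use of $-\iota_{X;U}$ as a distortion measure. It proves achievability results without feedback. Error exponents are studied in [6]. Successive refinement has been used at an oblivious relay whose link capacity is uncertain [7], and for the related one-helper problem [8]. In those settings the receiver does not choose when to stop. A converse of order $\sqrt n$ for the one-helper problem is given in [9]. To our knowledge, stop feedback to an oblivious relay has not been studied.

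### B. Lossy Source Coding and Stop Feedback

Kostina and Verdú [4] found the dispersion of noisy lossy source coding. We use their separation of the fluctuations into an observed and an unobserved part. The factor $1-\epsilon$ for variable-length codes is due to Koga and Yamamoto [10], and the form of the second term in (4) to Kostina, Polyanskiy and Verdú [5]. Stop feedback has been analyzed for channel coding [11] and for Slepian–Wolf coding [12]. Rateless lossy codes are constructed in [13].

### C. Tree Codes and Changes of Measure

Random tree codes for lossy compression go back to Jelinek [14], and are related to directed polymers in [15]. The cube-root balance above, with its first and second moment proofs, comes from branching random walks [16], [17]. Those results concern random trees, whereas our converse must handle arbitrary ones.

Theorem 4 draws on three earlier ideas. We replace a Markov constraint by a divergence penalty, as in Tyagi and Watanabe [18]. We obtain a maximal correlation bound by perturbing an entropy inequality, as in Ahlswede and Gács [19]. We also cut a measure into well-behaved pieces by an entropy criterion, in the spirit of Austin [20].

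*Notations.* Alphabets are finite, and $\log$ is to the base 2. Bold letters are sequences of length $n$, and $d_H$ is the Hamming distance. The information density is $\iota_{Y;Z}(y;z)=\log\frac{P_{Y|Z}(y|z)}{P_Y(y)}$, and $\iota(\mathbf y;\mathbf z):=\sum_i\iota_{Y;Z}(y_i;z_i)$. We write $W^t$ for the first $t$ bits of $W$, $a_+:=\max\{a,0\}$, and $Q$ for the Gaussian tail function. Throughout, $n$ is large and
$$T:=\sqrt n\log n .$$
The constant $K$ may change from line to line. Neither $K$ nor the constants in $O(\cdot)$ depend on $n$ or on the code.

## III. Preliminaries

We collect three tools. The first evaluates the saving obtained by discarding the most expensive observations.

**Lemma 1** ([5, Lemma 1 and (38)]). *Let $J$ be a sum of $n$ i.i.d. bounded random variables with mean $R>0$ and variance $V$, and fix $\epsilon\in(0,1)$. Let $\Lambda_n(\epsilon)$ be the minimum of $\mathbb E[(1-\beta)J]$ over $[0,1]$-valued random variables $\beta$ with $\mathbb E\beta\le\epsilon$. Then*
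$$\Lambda_n(\epsilon)=(1-\epsilon)nR-\sqrt{\frac{nV}{2\pi}}\,e^{-Q^{-1}(\epsilon)^2/2}+O(1). \tag{5}$$

**Lemma 2** (Type covering [22]). *For each joint type $\hat P$ on $\mathcal Y\times\mathcal Z$ with mutual information $I(\hat P)$, there is a set of $2^{nI(\hat P)+O(\log n)}$ sequences in $\mathcal Z^n$ such that every $\mathbf y$ of type $\hat P_Y$ has joint type $\hat P$ with one of them.*

The third tool is a one-shot covering lemma for trees, proved by the usual second moment method.

**Lemma 3.** *Let $l_1\le\dots\le l_m$ be nonnegative integers. For each $k$, give every binary string of length $l_k$ an independent level-$k$ label drawn from $P_0$. A string of length $l_m$ thus reads $m$ labels from its prefixes. Let $P$ be a distribution on label sequences whose marginal $P_k$ on the first $k$ labels satisfies $P_k\le\delta\,2^{l_k}P_0^k$ for all $k$. Then, with probability at least $1-m\delta$, some string reads a sequence in the support of $P$.*

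*Proof.* Let $H$ be the average of $P/P_0^m$ over the $2^{l_m}$ label sequences read, so that $\mathbb EH=1$. Two independent uniform strings share exactly $k\ge1$ levels with probability at most $2^{-l_k}$. In that case the expected product of their terms is $\mathbb E_{P_0^k}[(P_k/P_0^k)^2]\le\delta2^{l_k}$. If they share no level, it is 1. Hence $\mathrm{Var}\,H\le m\delta$, and Chebyshev's inequality bounds $\mathbb P(H=0)$. ∎

## IV. Noisy Lossy Source Coding

Let $(X_i,Y_i)$ be i.i.d., and let $d(\mathbf x,\mathbf z)=n^{-1}\sum_id(x_i,z_i)$ for a real-valued distortion measure $d$. The encoder maps $\mathbf Y$ and an independent random variable $S$ to a word $W$ in a prefix-free codebook. The decoder maps each prefix $W^t$ to a reconstruction $\mathbf Z_t$. A monitor that knows $\mathbf X$ stops the transmission at the first $t$ with $d(\mathbf X,\mathbf Z_t)\le\mathsf D$. We call this time $\tau$, and set $\tau=|W|$ if there is no such $t$. The cost is $\mathbb E\tau$, and the error probability is $P_e:=\mathbb P(d(\mathbf X,\mathbf Z_\tau)>\mathsf D)$.

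Write $\bar d(y,z):=\mathbb E[d(X,z)|Y=y]$.

**Assumption 1.** There is a test channel $X\to Y\to Z$ with $P_{Y,Z}>0$ on $\mathcal Y\times\mathcal Z$, $\mathbb E\,d(X,Z)=\mathsf D$ and $I(Y;Z)>0$, such that:

(a) for some $\lambda>0$ and some function $\jmath$,
$$\iota_{Y;Z}(y;z)+\lambda(\bar d(y,z)-\mathsf D)=\jmath(y)\quad\text{for all }y,z; \tag{6}$$

(b) the posteriors $p_z:=P_{Y|Z=z}$ are distinct;

(c) $\mathrm{Var}[d(X,z)|Y=y]>0$ whenever $\bar d(y,z)\le\mathsf D$.

Condition (a) is the usual optimality condition for a test channel that uses every reproduction letter. Thus the noisy rate-distortion function is $R:=I(Y;Z)=\mathbb E\jmath(Y)$. Condition (c) says that the source is truly noisy. Define
$$J:=\sum_i\jmath(Y_i),\qquad N(\mathbf z):=\lambda\sum_i\big(d(X_i,z_i)-\bar d(Y_i,z_i)\big).$$
From now on, $\Lambda_n$ refers to this $J$, so (5) holds with $V=\mathrm{Var}\,\jmath(Y)$. Summing (6) gives
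$$\lambda n\big(d(\mathbf X,\mathbf z)-\mathsf D\big)=J+N(\mathbf z)-\iota(\mathbf Y;\mathbf z). \tag{7}$$
So $\mathbf z$ is good enough exactly when $\iota(\mathbf Y;\mathbf z)\ge J+N(\mathbf z)$. The encoder knows $J$ but not $N(\mathbf z)$.

Write $p_{\mathbf z}:=\prod_ip_{z_i}$. By (b), there is a constant $b>0$ such that
$$\sum_{\mathbf y}\sqrt{p_{\mathbf z}(\mathbf y)p_{\mathbf z'}(\mathbf y)}\le2^{-b\,d_H(\mathbf z,\mathbf z')}. \tag{8}$$

**Lemma 4.** *Under Assumption 1, the following hold conditionally on $\mathbf Y=\mathbf y$.*

*(a) $\mathbb P(|N(\mathbf z)|\ge T/2)=n^{-\omega(1)}$. Also, for each $\theta>0$ there is a constant $s>0$ such that $\mathbb E\,2^{s(N(\mathbf z)-N(\mathbf z')-\theta d_H(\mathbf z,\mathbf z'))}\le1$ for all $\mathbf z,\mathbf z'$.*

*(b) If $\iota(\mathbf y;\mathbf z)\ge J-O(T)$, then $\sigma^2:=\mathrm{Var}\,N(\mathbf z)=\Theta(n)$. If moreover $d_H(\mathbf z,\mathbf z')=O(T)$, then $\mathbb P(N(\mathbf z')>a)=Q(a/\sigma)+O(T/n)$ uniformly in $a$.*

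*Proof.* Part (a) follows from Hoeffding's lemma, since the summands are independent, centered and bounded. For (b), (6) gives $\sum_i(\bar d(y_i,z_i)-\mathsf D)\le O(T)$. As the alphabets are finite, $\Omega(n)$ coordinates have $\bar d\le\mathsf D$, and Assumption 1(c) gives $\sigma^2=\Theta(n)$. Finally $\mathrm{Var}\,N(\mathbf z')=\sigma^2+O(T)$, and the Berry–Esseen theorem applies. ∎

We state the achievability result with a small margin in distortion, which Section V will need. The proof is in Appendix A.

**Theorem 1.** *Under Assumption 1, for fixed $\epsilon\in(0,1)$, there is a code with $|W|=O(n)$ and the following property. With probability at least $1-\epsilon+1/n$, some prefix satisfies $d(\mathbf X,\mathbf Z_t)\le\mathsf D-3n^{-1}\log n$. If $\tau'$ is the first such $t$, or $|W|$ when there is none, then $\mathbb E\tau'\le\Lambda_n(\epsilon)+O(n^{1/6})$.*

We prove the converse for a larger class of codes, in which a prefix specifies only a weighted list of reconstructions. A *list code* consists of:

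- a map $\mathbf y\mapsto W\in\{0,1\}^\infty$;
- for each finite string $w$, nonnegative weights $\pi_w$ on $\mathcal Z^n$ with sum at most 1;
- for each $t\ge0$, a map $\mathbf y\mapsto\mathbf Z_t$ with $\pi_{W^t}(\mathbf Z_t)>0$.

Its *defect* at time $t$ is
$$g_t:=\log\frac1{\pi_{W^t}(\mathbf Z_t)}+\big(t-\iota(\mathbf Y;\mathbf Z_t)\big)_+ .$$
Given $c\in(0,1]$ and $K_0\ge0$, let $\tau_*$ be the first $t$ such that
$$t\ge J+N(\mathbf Z_t)+c\,g_t-K_0\log n, \tag{9}$$
and let $\bar\tau:=\min\{\tau_*,\lceil J+T\rceil\}$. The next theorem is proved in Appendix B.

**Theorem 2.** *Under Assumption 1, fix $c$, $K_0$ and $0<\delta\le R/4$. There is $c_1>0$ such that the following holds for every list code. Suppose that a random variable $\tau\ge0$ and an event $\mathcal S$ satisfy*

*(i) $\mathbb P(\mathcal S,\ \tau<\bar\tau)=O(1/n)$;*

*(ii) $\mathbb E\,\big|\mathbb P(\tau>\delta n\,|\,\mathbf X,\mathbf Y)-\alpha(\mathbf Y)\big|=O(1/n)$ for some $[0,1]$-valued function $\alpha$.*

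*Then*
$$\mathbb E\tau\ge\mathbb E[J\mathbf 1_{\mathcal S}]+c_1n^{1/6}\,\mathbb P(\mathcal S)-O(1). \tag{10}$$

Here $\mathcal S$ stands for success. Condition (ii) says that a decision to give up early cannot depend on the unobserved noise.

**Theorem 3.** *Under Assumption 1, for fixed $\epsilon\in(0,1)$, the infimum of $\mathbb E\tau$ over codes with $P_e\le\epsilon$ is $\Lambda_n(\epsilon)+\Theta(n^{1/6})$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, fix $S$, pad $W$ with zeros, and keep the last reconstruction during the padding. Let $\pi_w$ be the point mass at the reconstruction for $w$, and let $\mathcal S$ be the event of no error.

A union bound over the $2^t$ prefixes shows that $\iota(\mathbf Y;\mathbf Z_t)\le t+3\log n$, except with probability $n^{-3}$. When this holds, (7) shows that success at time $t$ implies (9) with $c=1$ and $K_0=3$. This gives (i). Success by time $nR/4$ requires $J+N(\mathbf Z_t)\le nR/4+3\log n$ for some $t\le nR/4$, which is exponentially unlikely. Hence (ii) holds with $\delta=R/4$ and $\alpha=\mathbf 1\{|W|>\delta n\}$.

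Now average (10) over $S$, and use $\mathbb P(\mathcal S)\ge1-\epsilon$ and $\mathbb E[J\mathbf 1_{\mathcal S}]\ge\Lambda_n(\epsilon)$. ∎

## V. Information Bottleneck Channel

The codebook $F=(\mathbf X_1,\dots,\mathbf X_{\mathsf L})$ has i.i.d. $P_X$ symbols, and $\mathsf L\ge2^{n\mathsf C}$. The encoder sends $\mathbf X=\mathbf X_M$ for a uniform message $M$. The relay maps the channel output $\mathbf Y$ and an independent random variable $S$ to a word $W$ in a prefix-free codebook, and sends it one bit at a time. Using $F$, $S$ and the bits received so far, the decoder chooses a time $\tau\le|W|$ at which to stop the relay, and outputs $\hat M$. Let $\mathsf B^*_{\mathrm{SF}}(n,\mathsf C,\epsilon)$ be the infimum of $n^{-1}\mathbb E\tau$ subject to $\mathbb P(\hat M\ne M)\le\epsilon$. Our scheme does not need the decoder to know $S$.

For a distribution $p$ on $\mathcal Y$, let $\Gamma p$ be its image under $P_{X|Y}$. For $0<\mathsf C<I(X;Y)$, the convex envelope description of (1) [21] gives $\lambda>0$ and a function $j$ such that
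$$\Phi(p):=D(p\|P_Y)-\lambda D(\Gamma p\|P_X)-\sum_yp(y)j(y)$$
is nonnegative and vanishes at the posteriors $p_u:=P_{Y|U=u}$ of an optimal $U$. We assume that these are its only zeros and that they are nondegenerate.

**Assumption 2.** $P_{X,Y}>0$ and $0<\mathsf C<I(X;Y)$. There is an optimal $U$ on a finite alphabet, with $P_U>0$, $I(X;U)=\mathsf C$ and distinct posteriors, such that $\Phi(p_u)=0$ for all $u$ and, for some $\kappa>0$,
$$\Phi(p)\ge\kappa\min_u\|p-p_u\|^2\quad\text{for all }p. \tag{11}$$

We record some consequences, writing $q_u:=\Gamma p_u$. Since $D(p\|P_Y)$ has infinite slope at the boundary of the simplex and the other terms of $\Phi$ are smooth, each $p_u$ is positive. Stationarity at $p_u$ and $\Phi(p_u)=0$ then give
$$\iota_{Y;U}(y;u)-\lambda\,\mathbb E[\iota_{X;U}(X;u)|Y=y]=j(y). \tag{12}$$
Thus $q_u$ determines $p_u$, so the $q_u$ are distinct. Equation (12) also determines $\lambda$, so $\lambda=\mathrm{IB}'(\mathsf C)$, and it yields
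$$\Phi(p)=D(p\|p_u)-\lambda D(\Gamma p\|q_u)\quad\text{for every }u. \tag{13}$$
From $\Phi(P_Y)\ge0$ we get $\lambda\mathsf C\ge I(Y;U)$. Positivity of $P_{X,Y}$ makes $I(Y;U)>\mathsf C$, so $\lambda>1$.

By (12), Assumption 1 holds with
$$Z=U,\qquad d=-\iota_{X;U},\qquad\mathsf D=-\mathsf C,\qquad\jmath=j+\lambda\mathsf C .$$
For its condition (c), note that $\bar d(y,u)<0$ forces $\iota_{X;U}(\cdot\,;u)$ to be nonconstant. We have $R=\mathrm{IB}(\mathsf C)$, and (12) with the law of total variance gives $V=\mathrm{VIB}(\mathsf C)-\mathrm{CVIB}(\mathsf C)$.

*Example.* Take a binary symmetric channel with uniform input and correlation $\varrho\in(0,1)$, and parametrize $p$ by its bias $r\in[-1,1]$. With $j$ constant, $\Phi$ is even, and $\Phi'(r)$ is proportional to $\operatorname{artanh}r-\lambda\varrho\operatorname{artanh}(\varrho r)$. The ratio $\operatorname{artanh}r/\operatorname{artanh}(\varrho r)$ has a positive derivative on $(0,1)$, because $s\mapsto\ln\operatorname{artanh}(e^s)$ has a positive second derivative. So for each $r^*\in(0,1)$, a suitable $\lambda$ makes $\pm r^*$ the only minimizers of $\Phi$, with $\Phi''(r^*)>0$. Assumption 2 therefore holds for every $0<\mathsf C<I(X;Y)$, and $V=0$.

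### A. Arbitrary Descriptions

A relay need not be a source code, and the decoder may use the exact posterior of $\mathbf X$ given $W$. The next theorem shows that this freedom gains at most $O(\log n)$ bits. It also shows that a relay loses in proportion to its departure from a source code. The proof is in Appendix C.

**Theorem 4.** *Under Assumption 2, there are $c\in(0,1]$ and $K$ such that the following holds. For every function $W$ of $\mathbf Y$, there are weights $\pi_w$ on $\mathcal U^n$, each with sum at most 1, and a function $\mathbf U$ of $\mathbf Y$ such that, with probability at least $1-3n^{-3}$,*
$$\iota_{\mathbf Y;W}-\lambda\iota_{\mathbf X;W}\ \ge\ \iota(\mathbf Y;\mathbf U)-\lambda\iota(\mathbf X;\mathbf U)+c\Big[\log\frac1{\pi_W(\mathbf U)}+\big(\iota_{\mathbf Y;W}-\iota(\mathbf Y;\mathbf U)\big)_+\Big]-K\log n. \tag{14}$$
*Here $\iota_{\mathbf Y;W}$ and $\iota_{\mathbf X;W}$ are the true information densities of $W$, while $\iota(\cdot\,;\mathbf U)$ are the single-letter sums for the optimal test channel.*

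### B. Stop Feedback

We can now prove (4).

**Theorem 5.** *Under Assumption 2, for fixed $\epsilon\in(0,1)$, there are constants $0<c_-\le c_+$ such that for all large $n$,*
$$c_-n^{1/6}\ \le\ n\mathsf B^*_{\mathrm{SF}}(n,\mathsf C,\epsilon)-(1-\epsilon)n\,\mathrm{IB}(\mathsf C)+\sqrt{\frac{nV}{2\pi}}\,e^{-Q^{-1}(\epsilon)^2/2}\ \le\ c_+n^{1/6},$$
*where $V=\mathrm{VIB}(\mathsf C)-\mathrm{CVIB}(\mathsf C)$.*

*Proof.* **Achievability.** Take $\mathsf L=\lceil2^{n\mathsf C}\rceil$, and let the relay use the code of Theorem 1, with reconstructions $\mathbf U_t$. The decoder stops as soon as some codeword satisfies $\iota(\mathbf X_m;\mathbf U_t)\ge n\mathsf C+3\log n$, and outputs its index. If $W$ ends first, it outputs any index. Then $\tau\le\tau'$.

A wrong codeword is independent of $W$, so it passes a given test with probability at most $2^{-n\mathsf C}n^{-3}$. There are $O(n)$ tests, so the error probability is at most $\epsilon-1/n+O(n^{-2})\le\epsilon$. Lemma 1 gives the upper bound.

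**Converse.** Fix $S$, pad $W$ with zeros, and let $\mathcal S=\{\hat M=M\}$. Applying Theorem 4 to each prefix $W^t$ produces a list code with reconstructions $\mathbf U_t$. We check the two conditions of Theorem 2.

For (i), compare the law of $(F,M,W^t)$ with the law under which $F$, $M$ and $W$ are independent. The likelihood ratio is $2^{\iota_{\mathbf X;W^t}}$, and the success probability under independence is $1/\mathsf L$. Summing over the values of $\tau$ gives
$$\mathbb P\big(\mathcal S,\ \iota_{\mathbf X;W^\tau}<n\mathsf C-\log n\big)\le1/n. \tag{15}$$
Since $W^t$ takes at most $2^t$ values, $\iota_{\mathbf Y;W^t}\le t+3\log n$ except with probability $n^{-3}$. This bound and (14) therefore hold for all $t\le\lceil J+T\rceil$, except with probability $O(n^{-2})$. By (7),
$$t-J-N(\mathbf U_t)=\big(t-\iota_{\mathbf Y;W^t}\big)+\lambda\big(\iota_{\mathbf X;W^t}-n\mathsf C\big)+\big[\iota_{\mathbf Y;W^t}-\lambda\iota_{\mathbf X;W^t}-\iota(\mathbf Y;\mathbf U_t)+\lambda\iota(\mathbf X;\mathbf U_t)\big].$$
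Consider a successful stop at $t\le\lceil J+T\rceil$, outside these exceptional events. The first term on the right is at least $c(t-\iota_{\mathbf Y;W^t})_+-3\log n$, the second is at least $-\lambda\log n$, and the third is bounded by (14). Their sum is at least $cg_t-K\log n$. So (9) holds at $t$, which proves (i).

For (ii), take $\delta=\mathsf C/4$ and $t=\lfloor\delta n\rfloor$. Write $\mathbf 1\{\tau>\delta n\}=\phi_{W^t}(F)$, where each $\phi_w$ is $\{0,1\}$-valued. The codewords are independent, so $\sum_m\mathrm{Var}\,\mathbb E[\phi_w(F)|\mathbf X_m]\le1$. By convexity,
$$\mathbb E\,\big|\mathbb E[\phi_w(F)|\mathbf X]-\mathbb E\phi_w(F)\big|\le\mathsf L^{-1/2}.$$
Since $F\to\mathbf X\to\mathbf Y$, summing over the $2^t$ strings $w$ proves (ii), with $\alpha(\mathbf y)=\mathbb E\phi_{W^t(\mathbf y)}(F)$ and error at most $2^{-n\mathsf C/4}$.

Averaging (10) over $S$ gives $\mathbb E\tau\ge\Lambda_n(\epsilon)+c_1(1-\epsilon)n^{1/6}-O(1)$. ∎

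The theorem is unchanged if the decoder may send its signal only once every $\lceil n^{1/6}\rceil$ bits, since the delay adds $O(n^{1/6})$ to $\tau$.

## VI. Concluding Remarks

For positive finite channels with a nondegenerate optimum and a fixed error probability, we have found the expected description length of an oblivious relay with stop feedback, up to the constant in a term of order $n^{1/6}$. We have not determined that constant, or shown that it has a limit. Channels with zeros, degenerate optima and Gaussian channels are outside our assumptions, and it would be interesting to know which of them have the same exponent.

## Appendix

### A. Proof of Theorem 1

The code first sends a description that falls about $T$ bits short. It then improves the description by editing one coordinate at a time. Let $\rho:=I(Y;Z)-\mathbb E_{P_Y\times P_Z}[\iota_{Y;Z}]>0$. Call $\mathbf y$ *typical* if its type is within $T/n$ of $P_Y$ in each entry. This fails with probability $n^{-\omega(1)}$, and typical sequences have $J=nR+O(T)$.

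**Base description.** Fix a typical $\mathbf y$. Combine its type with the channel $(1-\theta)P_{Z|Y}+\theta P_Z$, and round to a joint type $\hat P$. Up to rounding, $n\mathbb E_{\hat P}[\iota_{Y;Z}]$ is affine in $\theta$, with value $nR+O(T)$ at zero and slope $-n(\rho+o(1))$. So some $\theta=O(T/n)$, possibly negative, makes it $J-T+O(1)$. Also,
$$nI(\hat P)\le n\mathbb E_{\hat P}[\iota_{Y;Z}]+nD(\hat P_{Z|Y}\|P_{Z|Y}|\hat P_Y)=J-T+O(\log^2n).$$
By Lemma 2, the encoder can send a flag bit, the type $\hat P$, and a sequence $\mathbf z_0$ having joint type $\hat P$ with $\mathbf y$, in $t_0\le J-T+O(\log^2n)$ bits.

**Edits.** An edit $(i,z)$ overwrites coordinate $i$ with $z$. Let $P_0=\mathrm{Unif}([n])\times P_Z$, and define the gain of an edit as
$$\xi:=\iota_{Y;Z}(y_i;z)-\iota_{Y;Z}(y_i;z_{0,i}).$$
Let $P_1\propto2^\xi P_0$. Its normalizing constant is $\mathbb E_{\hat P}[2^{-\iota_{Y;Z}}]=1+O(T/n)$. Under $P_1$, the law of $(y_i,z_{0,i},z)$ is within $O(T/n)$ of $P_Y(y)P_Z(z_0)P_{Z|Y}(z|y)$. Hence $\xi$ is bounded, has mean $\rho+O(T/n)$, and has variance bounded away from zero. Set
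$$m:=\lceil2T/\rho\rceil,\qquad a_k:=k\rho-T,\qquad\Delta_k:=n^{1/6}\big(1+|a_k|/\sqrt n\big).$$
Let $\mathcal K$ be the set of sequences of $m$ edits that have at most $n^{1/6}$ repeated positions and satisfy
$$|\xi_1+\dots+\xi_k-k\rho|\le A\Delta_k\quad\text{for all }k\le m. \tag{16}$$
We claim that $P_1^m(\mathcal K)\ge2^{-O(n^{1/6})}$ for a suitable constant $A$.

Cut the steps into blocks, where a block starting at $k$ has length $\lceil\Delta_k^2\rceil$. There are $O(1+\sum_k\Delta_k^{-2})=O(n^{1/6})$ blocks, and $\Delta_k$ changes by a factor $1+o(1)$ within each. The Berry–Esseen theorem and Kolmogorov's inequality give constants $a,A_0>0$ with the following property. For either prescribed sign, with probability at least $1/4$, the centered partial sums in a block stay within $A_0\Delta_k$, and their total has that sign and size at least $a\Delta_k$.

In each block, prescribe the sign opposite to that of the current centered sum. By induction, the centered sum is at most $2A_0\Delta_k$ in size at each block start. The centering differs from $k\rho$ by $O(\log^2n)$. So (16) holds with $A=4A_0$, with probability at least $2^{-O(n^{1/6})}$.

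Each edit repeats an earlier position with conditional probability $O(m/n)$. Thus $r=\lceil n^{1/6}\rceil$ or more repeats have probability at most $(Km^2/(nr))^r=2^{-\Omega(n^{1/6}\log n)}$. This proves the claim.

**The tree.** Let $P=P_1^m(\cdot|\mathcal K)$. By (16), $P_k/P_0^k\le2^{k\rho+A\Delta_k+O(n^{1/6})}$. Lemma 3 therefore applies with $\delta=n^{-2}$ and $l_k=\lceil k\rho+A'\Delta_k\rceil$, for a large constant $A'$. These lengths are nondecreasing, and neither they nor $P_0$ depend on $\mathbf y$. So we can fix one labeled tree for which the set $\mathcal G$ of typical $\mathbf y$ having a path in $\mathcal K$ has probability at least $1-1/n$.

For $\mathbf y\in\mathcal G$, the encoder appends such a path to the base description. The total length is determined by the header, so the code is prefix-free. After $t_k:=t_0+l_k$ bits, the decoder knows the sequence $\mathbf z_k$ obtained from $k$ edits. Each repeated position changes the total gain by $O(1)$, so
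$$t_k\le J+a_k+O(\Delta_k),\qquad\iota(\mathbf y;\mathbf z_k)\ge J+a_k-O(\Delta_k).$$

**The stopping time.** By (7), $\mathbf z_k$ meets the required distortion unless $N(\mathbf z_k)>a_k':=a_k-K\Delta_k$. The sequence $a'_k$ increases in steps $\rho+o(1)$. By Lemma 4(a), the last sequence $\mathbf z_m$ fails with probability $n^{-\omega(1)}$.

Let $G$ be a centered Gaussian with variance $\mathrm{Var}[N(\mathbf z_0)|\mathbf y]$. Let $k^*$ be the first $k\ge1$ with $a'_k\ge G$, or $m$ if there is none. Lemma 4(b) gives
$$\mathbb E[\tau'|\mathbf y]\le t_1+\sum_{k=1}^{m-1}(t_{k+1}-t_k)\,\mathbb P(N(\mathbf z_k)>a_k'\,|\,\mathbf y)\le\mathbb E\,t_{k^*}+O(T^2/n).$$
If $|G|\le T/2$, then $t_{k^*}\le J+G+O\big(n^{1/6}(1+|G|/\sqrt n)\big)$. The opposite event has probability $n^{-\omega(1)}$. Hence $\mathbb E[\tau'|\mathbf y]\le J+O(n^{1/6})$.

Finally, take an optimal $\beta(\mathbf y)$ in Lemma 1, and scale it so that its mean is at most $\epsilon-3/n$. This changes $\mathbb E[(1-\beta)J]$ by $O(1)$. The encoder sends only a flag bit if $\mathbf y\notin\mathcal G$, and otherwise does so with probability $\beta(\mathbf y)$. Both assertions of the theorem follow. ∎

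### B. Proof of Theorem 2

All times below lie in $[0,t_{\max}]$, where $t_{\max}=O(n)$ exceeds $\lceil J+T\rceil$ for every $\mathbf y$.

**Step 1: a barrier.** For $s,s'\le t$, summing over the $2^t$ values of $W^t$ and using (8) gives
$$\mathbb E\sum_{\mathbf z,\mathbf z'}\pi_{W^s}(\mathbf z)\pi_{W^{s'}}(\mathbf z')\,2^{\,b\,d_H(\mathbf z,\mathbf z')+(\iota(\mathbf Y;\mathbf z)+\iota(\mathbf Y;\mathbf z'))/2-t}\le1 .$$
So there is a set $\mathcal H$ of sequences $\mathbf y$, of probability $1-O(n^{-2})$, on which for all $s,s'\le t$ and all $\mathbf z,\mathbf z'$,
$$b\,d_H(\mathbf z,\mathbf z')+\frac{\iota(\mathbf y;\mathbf z)+\iota(\mathbf y;\mathbf z')}2\le t+\log\frac1{\pi_{W^s}(\mathbf z)\pi_{W^{s'}}(\mathbf z')}+5\log n. \tag{17}$$
In particular, on $\mathcal H$,
$$b\,d_H(\mathbf Z_s,\mathbf Z_{s'})\le|s-s'|+g_s+g_{s'}+5\log n. \tag{18}$$

**Step 2: many prefixes are defective.** Define $h_t:=\min_{s\le t}(t-s+g_s)$, and let $s(t)$ attain the minimum. For constants $c_0,A,\eta>0$ to be chosen, set
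$$\Delta:=c_0n^{1/6},\qquad\ell:=\lceil A\Delta^2\rceil,\qquad m:=\lfloor\sqrt n/\ell\rfloor .$$
Call $t$ *tight* if $h_t\le\Delta$.

**Lemma 5.** *The constants can be chosen so that the following event has probability at most $2^{-\Delta}$: $\mathbf Y\in\mathcal H$, and some progression $t_k=t_0+k\ell$, $k\in[m]$, has at least $(1-\eta)m$ tight terms.*

*Proof.* Let $\mathcal L(w)$ be the set of $\mathbf z$ with $\pi_{w'}(\mathbf z)\ge2^{-\Delta}$ for some prefix $w'$ of $w$, including $w$ itself. Then $|\mathcal L(w)|\le2^{2\Delta}$. A tight time $t$ has a *witness*, meaning some $\mathbf z\in\mathcal L(W^t)$ with $\iota(\mathbf y;\mathbf z)\ge t-\Delta$; indeed $\mathbf Z_{s(t)}$ is one. For $\mathbf z,\mathbf z'\in\mathcal L(W^t)$, (17) gives
$$b\,d_H(\mathbf z,\mathbf z')+\tfrac12\iota(\mathbf y;\mathbf z)+\tfrac12\iota(\mathbf y;\mathbf z')\le t+3\Delta. \tag{19}$$

Fix the progression and its last tight term $t$, in $O(n^2)$ ways. Then fix $w=W^t$ and a witness $\mathbf z^\circ$ for $t$, in at most $2^{t+2\Delta}$ ways. Whenever $\mathbf z^\circ$ is a witness, $P_Y^n(\mathbf y)\le2^{\Delta-t}p_{\mathbf z^\circ}(\mathbf y)$. It is therefore enough to show that, for each such choice, the event has $p_{\mathbf z^\circ}$-probability at most $2^{1-5\Delta}$. In the rest of this proof, probabilities and expectations refer to the product measure $p_{\mathbf z^\circ}$. The constants $K_1,\dots,K_4$ do not depend on $c_0$, $A$ or $\eta$.

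By Hoeffding's inequality and a union bound, except with probability $2^{-5\Delta}$, all $\mathbf v,\mathbf v'\in\mathcal L(w)$ satisfy
$$\iota(\mathbf y;\mathbf v)-\iota(\mathbf y;\mathbf v')\le\mathbb E[\iota(\mathbf Y;\mathbf v)-\iota(\mathbf Y;\mathbf v')]+b\,d_H(\mathbf v,\mathbf v')+K_1\Delta. \tag{20}$$
Assume this holds. For $t_k\le t$, let $\mathbf v_k$ maximize $\mathbb E\,\iota(\mathbf Y;\mathbf v)$ over $\mathcal L(w^{t_k})$, if that set is nonempty. This choice does not depend on $\mathbf y$. If $t_k$ is tight with witness $\mathbf z$, then (19) and (20) give
$$b\,d_H(\mathbf z,\mathbf v_k)\le4\Delta+\tfrac12\big(\iota(\mathbf y;\mathbf z)-\iota(\mathbf y;\mathbf v_k)\big)\le4\Delta+\tfrac12\big(b\,d_H(\mathbf z,\mathbf v_k)+K_1\Delta\big).$$
Thus $d_H(\mathbf z,\mathbf v_k)=O(\Delta)$. The function $\iota(\mathbf y;\cdot)$ is Lipschitz in $d_H$, and (19) bounds it from above on the list. Hence
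$$|\iota(\mathbf y;\mathbf v_k)-t_k|\le K_2\Delta\quad\text{for every tight }t_k. \tag{21}$$
Since $\Delta=o(\ell)$, (19), (21) and the Lipschitz property imply, for tight $t_k<t_{k'}$,
$$(k'-k)\ell/K_3\le d_H(\mathbf v_k,\mathbf v_{k'})\le K_3(k'-k)\ell, \tag{22}$$
where we may take $K_3\ge1$.

Now fix the tight indices $k_1<\dots<k_r$, in at most $2^m$ ways. We may assume that they satisfy (22), since otherwise no $\mathbf y$ under consideration realizes them. Call a coordinate *fresh at step $j$* if it changes for the first time between $\mathbf v_{k_j}$ and $\mathbf v_{k_{j+1}}$. Let $f_j$ be the number of such coordinates. Take $\eta=1/(4K_3^2)$. By (22) and $r\ge(1-\eta)m$,
$$\sum_jf_j\ge\frac{m\ell}{2K_3},\qquad f_j\le K_3\ell(k_{j+1}-k_j),\qquad\sum_j(k_{j+1}-k_j-1)\le\eta m .$$
It follows that $\sum_j\min\{f_j,K_3\ell\}\ge m\ell/(4K_3)$. So at least $\eta m/2$ steps have $f_j\ge\ell/(8K_3)$.

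Reveal the fresh coordinates of $\mathbf Y$ step by step. The increment $\iota(\mathbf Y;\mathbf v_{k_{j+1}})-\iota(\mathbf Y;\mathbf v_{k_j})$ is a quantity already revealed plus a sum of $f_j$ independent bounded terms. Their variances are bounded away from zero, because the $p_z$ are positive and distinct. By (21), the increment must lie in a fixed interval of length $4K_2\Delta$. At each of the $\eta m/2$ steps above, the Berry–Esseen theorem bounds the conditional probability of this by $K_4/\sqrt A$.

Choose $A$ so that $(K_4/\sqrt A)^{\eta/2}\le1/4$. Summing over the choices of tight indices gives probability at most $2^m4^{-m}$. With $c_0=(6A)^{-1/3}$ we have $m\ge5\Delta$, which completes the proof. ∎

**Step 3: the mean of $\bar\tau$.** Call $\mathbf y$ *good* if it lies in $\mathcal H$, avoids the event of Lemma 5, and has $J\ge nR/2$. This fails with probability $O(n^{-2})$. Condition on a good $\mathbf y$.

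Apply Lemma 4(a) with $\theta=cb/4$, and use (18). Except with probability $O(n^{-3})$, for all $s,s'$,
$$|N(\mathbf Z_s)-N(\mathbf Z_{s'})|\le\tfrac c4\big(|s-s'|+g_s+g_{s'}\big)+K\log n. \tag{23}$$
Suppose that $\tau_*=s\le t$, and put $k:=t-s+g_s\ge h_t$. Then $|s-s(t)|+g_s+g_{s(t)}\le2k$. So (9) and (23) give $t-J-N(\mathbf Z_{s(t)})\ge ck/2-K\log n$. Therefore
$$\mathbb P(\tau_*\le t\,|\,\mathbf y)\le\mathbb P\big(N(\mathbf Z_{s(t)})\le t-J-\tfrac c2h_t+K\log n\,\big|\,\mathbf y\big)+O(n^{-3}). \tag{24}$$

By Lemma 4(a), the right side is $O(n^{-3})$ if $t\le J-T$. The same is true if $|t-J|<T$ and $h_t>4T/c$. For the remaining $t$ with $|t-J|<T$, we have $\iota(\mathbf y;\mathbf Z_{s(t)})\ge t-h_t\ge J-O(T)$. By (18), these sequences are all within Hamming distance $O(T)$ of each other. Lemma 4(b) thus gives a single $\sigma=\Theta(\sqrt n)$ such that
$$\mathbb P(\tau_*>t\,|\,\mathbf y)\ge Q\Big(\frac{t-J-ch_t/2}\sigma\Big)-O(T/n)\quad\text{for all }|t-J|<T. \tag{25}$$
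(If no such $t$ remains, take $\sigma=\sqrt n$.)

Now sum $\mathbb P(\tau_*>t|\mathbf y)$ over $0\le t<\lceil J+T\rceil$. With $h_t$ replaced by 0, the symmetry of $Q$ gives $J-O(\log^2n)$. The $m\ell$ integers following $\lceil J\rceil$ split into $\ell$ progressions, so at least $\eta m\ell\ge\eta\sqrt n/2$ of them are not tight. Each of these raises (25) by $\Omega(\Delta/\sqrt n)$. Hence, for some $c_1>0$,
$$\mathbb E[\bar\tau\,|\,\mathbf y]\ge J':=J+c_1n^{1/6}\quad\text{for all good }\mathbf y. \tag{26}$$

**Step 4: accounting for errors.** By (i) and (24), outside an event of probability $O(1/n)$, $\mathbf Y$ is good, $|\bar\tau-J|\le T+1$, and $\mathcal S$ implies $\tau\ge\bar\tau>\delta n$. In that case,
$$\tau\ge\mathbf 1_{\mathcal S}\,J'+\mathbf 1\{\tau>\delta n\}(\bar\tau-J').$$
Indeed, on $\mathcal S$ the right side is $\bar\tau$, and off $\mathcal S$ it is at most $(T+1)\mathbf 1\{\tau>\delta n\}$.

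The right side is always $O(n)$, so the exceptional event changes its expectation by $O(1)$. Since $\bar\tau$ is a function of $(\mathbf X,\mathbf Y)$, condition (ii) lets us replace the last indicator by $\alpha(\mathbf Y)$, again at a cost of $O(1)$. Finally, $\mathbb E[\alpha(\mathbf Y)(\bar\tau-J')]\ge-O(1)$ by (26). This proves (10). ∎

### C. Proof of Theorem 4

We first treat laws whose maximal correlation is bounded away from 1. For a law $\gamma$ on $\mathcal X^n\times\mathcal Y^n$, write $e(\gamma):=D(\gamma\|\gamma_{\mathbf Y}P_{X|Y}^n)$. Also write $q_{\mathbf u}:=\prod_iq_{u_i}$.

**Lemma 6.** *There are constants $c_2>0$ and $K_5$ with the following property. Suppose that, under $\gamma$, $\mathrm{Var}\,\mathbb E[f(\mathbf Y)|\mathbf X]\le\lambda^{-1/2}\,\mathrm{Var}f(\mathbf Y)$ for all $f$. Then some $\mathbf u$ satisfies*
$$D(\gamma_{\mathbf Y}\|p_{\mathbf u})-\lambda D(\gamma_{\mathbf X}\|q_{\mathbf u})\ge c_2D(\gamma_{\mathbf Y}\|p_{\mathbf u})-K_5\,e(\gamma).$$

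*Proof.* Under $\gamma$, let $\hat p_i$ be the law of $Y_i$ given $Y^{i-1}$. Let $\hat q_i$ be the law of $X_i$ given $X^{i-1}$, and $r_i$ its law given $(X^{i-1},Y^{i-1})$. Put
$$e_i:=\mathbb ED(r_i\|\Gamma\hat p_i),\qquad A_i:=\mathbb E\Phi(\hat p_i)+\lambda\,\mathbb ED(r_i\|\hat q_i).$$
The chain rule and data processing give $\sum_ie_i\le e(\gamma)$, and Pinsker's inequality gives $\mathbb E\|\Gamma\hat p_i-\hat q_i\|^2\le K(A_i+e_i)$.

Each entry of $\Gamma\hat p_i$ is a function of $\mathbf Y$, while $\hat q_i$ is a function of $\mathbf X$. The hypothesis and the law of total variance therefore give
$$(1-\lambda^{-1/2})\,\mathbb E\|\Gamma\hat p_i-\mathbb E\Gamma\hat p_i\|^2\le\mathbb E\|\Gamma\hat p_i-\hat q_i\|^2 .$$
Let $\hat U_i$ index the $p_u$ nearest to $\hat p_i$, and let $u_i$ index the $q_u$ nearest to the deterministic vector $\mathbb E\Gamma\hat p_i$. By (11), $\mathbb E\|\hat p_i-p_{\hat U_i}\|^2\le A_i/\kappa$. Since the $q_u$ are distinct, these bounds give $\mathbb P(\hat U_i\ne u_i)\le K(A_i+e_i)$. As $p_{u_i}$ is positive,
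$$\mathbb ED(\hat p_i\|p_{u_i})\le K\,\mathbb E\|\hat p_i-p_{u_i}\|^2\le K(A_i+e_i). \tag{27}$$

Since $\hat q_i=\mathbb E[r_i|X^{i-1}]$, we have $\mathbb ED(\hat q_i\|q_{u_i})=\mathbb ED(r_i\|q_{u_i})-\mathbb ED(r_i\|\hat q_i)$. Expanding the first term around $\Gamma\hat p_i$ and using (13),
$$\mathbb ED(\hat p_i\|p_{u_i})-\lambda\mathbb ED(\hat q_i\|q_{u_i})=A_i-\lambda e_i-\lambda\,\mathbb E\Big\langle r_i-\Gamma\hat p_i,\ \log\frac{\Gamma\hat p_i}{q_{u_i}}\Big\rangle .$$
Because $P_{X|Y}>0$, the logarithm has norm at most $K\|\hat p_i-p_{u_i}\|$. By the Cauchy–Schwarz inequality and (27), the last term is at most $K\sqrt{e_i(A_i+e_i)}$ in size. The right side is thus at least $A_i/2-Ke_i$. Apply (27) again and sum over $i$. ∎

To prove the theorem, fix a value $w$ of $W$. Let $\omega$ be the conditional law of $(\mathbf X,\mathbf Y)$, and let $\mu$ and $\nu$ be its $\mathbf Y$- and $\mathbf X$-marginals. Then $\omega=\mu P_{X|Y}^n$, and all positive values of $\omega$, $\mu$ and $\nu$ are at least $2^{-O(n)}$. Define
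$$G(\mathbf u):=\log\frac{\mu(\mathbf y)}{p_{\mathbf u}(\mathbf y)}-\lambda\log\frac{\nu(\mathbf x)}{q_{\mathbf u}(\mathbf x)},\qquad g(\mathbf u):=\log\frac1{\pi(\mathbf u)}+\Big(\log\frac{\mu(\mathbf y)}{p_{\mathbf u}(\mathbf y)}\Big)_+,$$
where $\pi=\pi_w$ is to be constructed. Inequality (14) reads $G(\mathbf U)\ge cg(\mathbf U)-K\log n$. By (7),
$$G(\mathbf u)-G(\mathbf u')=N(\mathbf u')-N(\mathbf u). \tag{28}$$
Put $c_3:=\min\{1,c_2,\sqrt\lambda-1\}$. Let $s$ be given by Lemma 4(a) for $\theta=c_3b/4$, and put $\zeta:=1/s$.

**Step 1: finding one piece.** Let $\mathcal B$ be a subset of the support of $\omega$ with $\omega(\mathcal B)\ge n^{-3}$. Among laws supported on $\mathcal B$, let $\gamma$ maximize
$$\Psi(\gamma):=\sqrt\lambda\,D(\gamma_{\mathbf X}\|\nu)-D(\gamma_{\mathbf Y}\|\mu)-(\zeta+1+K_5)\,e(\gamma).$$
Comparison with $\omega(\cdot|\mathcal B)$ shows that $\Psi(\gamma)\ge-K\log n$. Consider the perturbation $(1+xf(\mathbf y))\gamma$, where $\mathbb E_\gamma f=0$ and $x$ is a small real number. The term $e$ is affine in $x$, so the second-order condition for a maximum is exactly the hypothesis of Lemma 6.

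Take $\mathbf u$ from that lemma, and write $a:=D(\gamma_{\mathbf Y}\|\mu)$. Then
$$\begin{aligned}\mathbb E_\gamma G(\mathbf u)&=\big[D(\gamma_{\mathbf Y}\|p_{\mathbf u})-\lambda D(\gamma_{\mathbf X}\|q_{\mathbf u})\big]+\big[\lambda D(\gamma_{\mathbf X}\|\nu)-a\big]\\&\ge c_3\big(D(\gamma_{\mathbf Y}\|p_{\mathbf u})+a\big)+(\zeta+1)e(\gamma)-K\log n,\end{aligned} \tag{29}$$
where the second bracket was bounded by multiplying $\Psi(\gamma)\ge-K\log n$ by $\sqrt\lambda$. Define the integer-valued functions
$$i_1:=\Big\lceil\Big(\log\frac\gamma\omega\Big)_+\Big\rceil,\qquad i_2:=\Big\lceil\Big(\log\frac{\gamma(\mathbf x|\mathbf y)}{P_{X|Y}^n(\mathbf x|\mathbf y)}\Big)_+\Big\rceil .$$
The negative part of a log-likelihood ratio has mean at most 1 under the law in its numerator. Hence
$$\mathbb E_\gamma i_1\le a+e(\gamma)+2,\qquad\mathbb E_\gamma i_2\le e(\gamma)+2,\qquad\mathbb E_\gamma\Big(\log\frac\mu{p_{\mathbf u}}\Big)_+\le D(\gamma_{\mathbf Y}\|p_{\mathbf u})+2 .$$
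By (29), the variable
$$\Xi:=G(\mathbf u)-c_3\big(\log(\mu/p_{\mathbf u})\big)_+-c_3i_1-\zeta i_2$$
has $\gamma$-mean at least $-K\log n$. It is also at most $O(n)$, so it exceeds $-K\log n-1$ with $\gamma$-probability $\Omega(1/n)$. Both $i_1$ and $i_2$ are $O(n)$. So there is a set $\mathcal B''\subseteq\mathcal B$ with $\gamma(\mathcal B'')=\Omega(n^{-3})$ on which this bound holds and $i_1,i_2$ are constant.

Delete from $\mathcal B''$ each $\mathbf y$ whose section has conditional $\gamma$-probability below $\gamma(\mathcal B'')/2$. The remainder $\mathcal B'$ keeps at least half of the mass. By the definitions of $i_1$ and $i_2$, it has $\omega(\mathcal B')\ge2^{-i_1}\gamma(\mathcal B'')/2$, and its nonempty sections have $P_{X|Y}^n(\mathcal B'_{\mathbf y}|\mathbf y)\ge2^{-i_2}\gamma(\mathcal B'')/2$. Thus, everywhere on $\mathcal B'$,
$$G(\mathbf u)\ge c_3\Big[\log\frac1{\omega(\mathcal B')}+\Big(\log\frac\mu{p_{\mathbf u}}\Big)_+\Big]+\zeta\log\frac1{P_{X|Y}^n(\mathcal B'_{\mathbf y}|\mathbf y)}-K\log n. \tag{30}$$

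**Step 2: exhausting the space.** Start with the support of $\omega$. Apply Step 1, give the points of $\mathcal B'$ the label $\mathbf u$, remove them, and repeat until the remaining mass is below $n^{-3}$. Let $\pi(\mathbf u)$ be the $\omega$-probability of label $\mathbf u$, and $\pi(\mathbf u|\mathbf y)$ its conditional probability given $\mathbf y$. By (30), every point with label $\mathbf u$ satisfies
$$G(\mathbf u)\ge c_3\,g(\mathbf u)+\zeta\log\frac1{\pi(\mathbf u|\mathbf y)}-K\log n. \tag{31}$$

**Step 3: removing the dependence on $\mathbf x$.** Let $\mathbf U=\mathbf U(\mathbf y)$ minimize $g$. By (8),
$$\mathbb E_\mu\sum_{\mathbf u,\mathbf u'}\pi(\mathbf u)\pi(\mathbf u')\,2^{\,b\,d_H(\mathbf u,\mathbf u')}\frac{\sqrt{p_{\mathbf u}(\mathbf Y)p_{\mathbf u'}(\mathbf Y)}}{\mu(\mathbf Y)}\le1 .$$
So, except with probability $n^{-3}$, all $\mathbf u$ satisfy
$$b\,d_H(\mathbf u,\mathbf U)\le g(\mathbf u)+g(\mathbf U)+3\log n\le2g(\mathbf u)+3\log n .$$
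Next, average the inequality of Lemma 4(a) with weights $\pi(\mathbf u|\mathbf y)$. Except with probability $n^{-3}$, all $\mathbf u$ satisfy
$$N(\mathbf U)-N(\mathbf u)\le\frac{c_3b}4\,d_H(\mathbf u,\mathbf U)+\zeta\Big(\log\frac1{\pi(\mathbf u|\mathbf y)}+3\log n\Big).$$
Take $\mathbf u$ to be the label of $(\mathbf X,\mathbf Y)$, and combine these two bounds with (28) and (31). With probability at least $1-3n^{-3}$,
$$G(\mathbf U)\ge\tfrac{c_3}2\,g(\mathbf u)-K\log n\ge\tfrac{c_3}2\,g(\mathbf U)-K\log n .$$
The constants do not depend on $w$, so the theorem holds with $c=c_3/2$. ∎
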